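\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\lr}[2]{\langle #1,#2\rangle_\pi}
\newcommand{\nm}[1]{\|#1\|_{2,\pi}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\oneK}{\mathds{1}_K}

\title{\LARGE\bf From the Lyapunov Foster criterion to the Poincar\'e
inequality\\ in a single estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of Taghvaei and Mehta
that drift and minorization conditions imply a Poincar\'e inequality
for a reversible Markov chain. The constant is unchanged and no
hypothesis is added. The original proof combines a global estimate with
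a local Poincar\'e inequality on the small set. The proof here needs
no local inequality: it is one application of $2st\le s^2+t^2$ to the
kernel that is left after the minorizing measure is subtracted.
Variants of the argument improve the constant and cover non-reversible
chains.
\end{abstract}

\section{Introduction}

This paper is concerned with the following result of Taghvaei and
Mehta~\cite[Thm.~1]{TM}. If a reversible Markov chain satisfies the
Foster Lyapunov drift condition~\cite{MT} with constants $\lambda,b$,
and a minorization condition with constant $\alpha$, then it satisfies
a Poincar\'e inequality with constant $\lambda/(1+2b/\alpha)$. The main
contribution is a simpler proof.

The argument in~\cite{TM} follows the continuous-time method
of~\cite{BBCG}. One estimate turns the drift condition into a Poincar\'e
inequality with an error term on the small set $K$. A second estimate,
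a local Poincar\'e inequality on $K$, controls the error. The later
treatments~\cite[Sec.~4.3]{ALPW} and~\cite[Lemma~1]{KR} keep this
structure and allow the local inequality to be taken as the hypothesis.
Rates for reversible positive semi-definite chains are also available
from renewal theory~\cite{Bax} and strong random times~\cite{Jer}, by
considerably longer arguments.

In the proof given here, the error term never arises. Subtracting the
minorizing measure from $P$ leaves a nonnegative kernel $Q$, which
agrees with $P$ on suitably centered functions. Once a constant is
added to the Lyapunov function, the drift inequality for $P$ contains
the term $+b\oneK$ and the one for $Q$ contains $-b\oneK$. The quadratic
form of $Q$ is bounded by the average of the two, in which these terms
cancel.

The individual tools are known. The kernel $Q$ is the residual kernel
of Nummelin splitting~\cite{Num}; drift conditions for it are used
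analytically by Herv\'e and Ledoux~\cite{HL23,HL24}. Tuning an additive
constant in the Lyapunov function is the idea of Hairer and
Mattingly~\cite{HM}. The bound on the quadratic form is the Schur
test~\cite{Schur}, which also underlies the first estimate
in~\cite{TM}, where it is applied to $P$. To the best of our knowledge,
it has not been observed that applying it to $Q$ makes the second
estimate unnecessary.

The paper is organized as follows. Notation is fixed in
Sec.~\ref{sec:prelim}. The theorem and its complete proof are in
Sec.~\ref{sec:main}. Two extensions, on which that proof does not
depend, are given in Sec.~\ref{sec:ext}. Sec.~\ref{sec:ex} contains
examples and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and definitions}

Let $p$ be a Markov transition kernel on a measurable space
$(\calX,\calB)$, and let $Pf(x)=\int f(y)\,p(x,\ud y)$. All functions
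are real-valued and measurable, and $\mu(f):=\int f\,\ud\mu$ for a
measure $\mu$. Given an invariant probability measure $\pi$, write
$\lr{f}{g}:=\pi(fg)$ and $\nm{f}^2:=\pi(f^2)$. The operator $P$ is a
contraction on $L^2(\pi)$, and it preserves the subspace $L^2_0(\pi)$ of
functions with $\pi(f)=0$.

\medskip
\begin{assumption}\label{as:rev}
$P$ is reversible with respect to a probability measure $\pi$, that is,
\begin{equation}\label{eq:rev}
\lr{u}{Pv}=\lr{Pu}{v},\quad\forall u,v\in L^2(\pi).
\end{equation}
\end{assumption}
\medskip

By monotone convergence, \eqref{eq:rev} also holds for all $u,v\ge0$,
integrable or not. Uniqueness of $\pi$ is assumed in~\cite{TM} but is
not needed here.

\subsection{Spectral gap and Poincar\'e inequality}

The Dirichlet form is $\calE(f,f):=\lr{f}{(I-P)f}$. Since $P1=1$ and
$\pi P=\pi$, it does not change when a constant is added to $f$. The
Poincar\'e inequality with constant $\beta>0$ is
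\begin{equation}\label{eq:PI}
\beta\nm{f}^2\le\calE(f,f),\quad\forall f\in L^2_0(\pi).
\end{equation}
We say that $P$ has spectral gap $\beta$ if
$\|P\|_{L^2_0(\pi)}\le1-\beta$. For a positive semi-definite operator,
the norm is the supremum of the quadratic form over the unit sphere, so
the two properties coincide.

\section{Main Result}\label{sec:main}

The drift and minorization conditions are those of~\cite{TM}:

\medskip
\begin{assumption}\label{as:lyap}
There exist a function $V:\calX\to[1,\infty)$, a set $K\in\calB$, a
probability measure $\nu$, and constants $\lambda,\alpha>0$ and
$b<\infty$ such that
\begin{align}
PV&\le(1-\lambda)V+b\oneK,\label{eq:drift}\\
p(x,A)&\ge\alpha\nu(A)\oneK(x),\quad\forall x\in\calX,\ A\in\calB.
\label{eq:minor}
\end{align}
\end{assumption}
\medskip

Evaluating~\eqref{eq:drift} at a point where $V<\inf V+\lambda$ shows
that $b>0$ and $K\ne\emptyset$. Condition~\eqref{eq:minor} says that the
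\emph{residual kernel}
\[
q(x,\ud y):=p(x,\ud y)-\alpha\oneK(x)\nu(\ud y)
\]
satisfies $0\le q\le p$. Its operator is $Qh=Ph-\alpha\nu(h)\oneK$.

\medskip
\begin{theorem}[Taghvaei and Mehta~\cite{TM}]\label{thm:main}
Under Assumptions~\ref{as:rev}-\ref{as:lyap}, the Poincar\'e
inequality~\eqref{eq:PI} holds with
\[
\beta=\frac{\lambda}{1+\frac{2b}{\alpha}}.
\]
\end{theorem}

\medskip
\begin{corollary}
If in addition $P$ is positive semi-definite, then it has spectral gap
$\beta$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
Let $W:=V+\frac{2b}{\alpha}$. Then $\lambda V\ge\beta W$ because
$V\ge1$, and $\alpha\nu(W)\ge2b$. Hence~\eqref{eq:drift} gives
\begin{equation}\label{eq:pair}
\begin{aligned}
PW&\le(1-\beta)W+b\oneK,\\
QW&\le(1-\beta)W-b\oneK.
\end{aligned}
\end{equation}
Let $f\in L^2_0(\pi)$ be bounded and put $g:=f-\nu(f)$, so that $Pg=Qg$.
Integrate the inequality
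\begin{equation}\label{eq:amgm}
2g(x)g(y)\le\frac{g(x)^2}{W(x)}W(y)+W(x)\frac{g(y)^2}{W(y)}
\end{equation}
against $\pi(\ud x)q(x,\ud y)$, and use $q\le p$ in the last term. By
\eqref{eq:rev} and~\eqref{eq:pair},
\begin{align*}
2\lr{g}{Pg}&\le\lr{\tfrac{g^2}{W}}{QW}+\lr{W}{P\tfrac{g^2}{W}}\\
&=\lr{\tfrac{g^2}{W}}{QW+PW}\le2(1-\beta)\nm{g}^2.
\end{align*}
Therefore $\calE(f,f)=\calE(g,g)\ge\beta\nm{g}^2\ge\beta\nm{f}^2$, the
last step because $\pi(f)=0$. Bounded functions are dense in
$L^2_0(\pi)$, so~\eqref{eq:PI} follows.
\end{IEEEproof}

\subsection{Comparison with the original proof}

The proof in~\cite{TM} centers $f$ at $m=\pi(f\oneK)/\pi(K)$ and
establishes the two inequalities
\begin{align*}
\lr{\tfrac{(f-m)^2}{V}}{(I-P)V}&\le\calE(f,f),\\
\nm{(f-m)\oneK}^2&\le\tfrac{2}{\alpha}\calE(f,f).
\end{align*}
These are then inserted into an integrated form of~\eqref{eq:drift}.
The first inequality alone takes the same work as the
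integration of~\eqref{eq:amgm}. The second takes four more steps: the
double-integral formula for $\calE$, the minorization, Jensen's
inequality, and a change of center from $\nu(f)$ to $m$ by the
variational characterization of the variance on $K$. It also requires
$\pi(K)>0$.

Above, the second inequality is neither proved nor used, and nothing
needs to be known about $\pi(K)$. The minorization enters only through
the sign of $q$. The proof also accounts for the constant:
$2b/\alpha$ is the shift that turns $+b$ into $-b$ in~\eqref{eq:pair}.

\section{Extensions}\label{sec:ext}

\subsection{Removing the factor two}

The factor two appears because $Q$ need not be symmetric, so that only
one of the two terms in~\eqref{eq:amgm} benefits from the subtraction.
It disappears if $Q$ is replaced by the minimum of $Q$ and its transpose.

\medskip
\begin{proposition}\label{prop:sharp}
Suppose Assumption~\ref{as:rev} and~\eqref{eq:minor} hold, and
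$QW\le(1-\beta)W$ for some $W:\calX\to(0,\infty)$ and $\beta>0$.
Then~\eqref{eq:PI} holds. In particular, under
Assumptions~\ref{as:rev}-\ref{as:lyap}, it holds with
\[
\beta=\frac{\lambda}{\max\{1,b/\alpha\}}.
\]
\end{proposition}
\medskip

\begin{IEEEproof}
Let $\rho:=\oneK\pi+\nu$, and let $\theta:\calX\to[0,1]$ be a version of
$\ud\nu/\ud\rho$, so that $\oneK\pi=(1-\theta)\rho$. Define
\begin{align*}
k(x,y)&:=\max\{\theta(x),\theta(y)\}-\theta(x)\theta(y),\\
S(\ud x,\ud y)&:=\pi(\ud x)p(x,\ud y)-\alpha k(x,y)\rho(\ud x)\rho(\ud y).
\end{align*}
The measure $S$ is symmetric by~\eqref{eq:rev}. Note that $k$ is the
larger of $(1-\theta(x))\theta(y)$ and $\theta(x)(1-\theta(y))$. Using
the former in place of $k$ gives the measure $\pi(\ud x)q(x,\ud y)$, and
using the latter gives its transpose. Both are nonnegative, and hence
$0\le S\le\pi(\ud x)q(x,\ud y)$.

For bounded $f\in L^2_0(\pi)$, put $g:=f-\rho(f)/\rho(\calX)$. Then
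$\rho(g)=0$, and the identity
$\max\{s,t\}=1-\int_0^1\mathds{1}_{s\le r}\mathds{1}_{t\le r}\,\ud r$
on $[0,1]^2$ gives
\begin{multline*}
\iint k(x,y)g(x)g(y)\rho(\ud x)\rho(\ud y)\\
=-\int_0^1\rho(g\mathds{1}_{\theta\le r})^2\,\ud r-\nu(g)^2\le0.
\end{multline*}
Together with~\eqref{eq:amgm} and the symmetry of $S$, this yields
\begin{align*}
\lr{g}{Pg}&\le\iint g(x)g(y)\,\ud S
\le\iint\frac{g(x)^2}{W(x)}W(y)\,\ud S\\
&\le\lr{\tfrac{g^2}{W}}{QW}\le(1-\beta)\nm{g}^2,
\end{align*}
and~\eqref{eq:PI} follows as in Theorem~\ref{thm:main}.

For the last statement, take $W=V+\max\{0,\frac b\alpha-1\}$. Then
$\alpha\nu(W)\ge b$, so $QW\le W-\lambda V\le(1-\beta)W$.
\end{IEEEproof}

\medskip
\begin{remark}
For reversible positive semi-definite chains, the principle that the
decay rate of the residual kernel bounds the convergence rate is due to
Baxendale~\cite[Thm.~1.3]{Bax}; see also~\cite{Jer}.
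Proposition~\ref{prop:sharp} is a direct quadratic-form version of it.
The integral representation used above is the standard one that appears
in~\cite[Lemma~3.1]{Bax}.
\end{remark}

\subsection{Spectral gap without positivity or reversibility}

Let $\pi$ be an invariant probability measure, and suppose that the
adjoint $P^\dagger$ of $P$ in $L^2(\pi)$ is given by a Markov kernel.
The reversible case is $P^\dagger=P$.

\medskip
\begin{proposition}\label{prop:nonrev}
Suppose $P$ and $P^\dagger$ satisfy Assumption~\ref{as:lyap} with the
same data, where $\lambda\le1$ and $\nu(K)>0$. Then
$\|P\|_{L^2_0(\pi)}^2\le1-\gamma$, where
\[
\gamma:=\frac{\lambda(2-\lambda)}{1+c},\qquad
c:=\frac b\alpha+\frac{(1-\lambda)b}{\alpha^2\nu(K)}.
\]
\end{proposition}
\medskip

\begin{IEEEproof}
Let $W:=V+c$. By~\eqref{eq:drift},
\[
QW\le(1-\lambda)V+c-(\alpha c-b)\oneK .
\]
Apply $P^\dagger$, using its drift condition and
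$P^\dagger\oneK\ge\alpha\nu(K)\oneK$. Since
$(\alpha c-b)\alpha\nu(K)=(1-\lambda)b\ge0$, the terms in $\oneK$
cancel:
\[
P^\dagger QW\le(1-\lambda)^2V+c\le(1-\gamma)W.
\]
For bounded $f\in L^2_0(\pi)$ and $g:=f-\nu(f)$, the Cauchy--Schwarz
inequality and $q\le p$ give $(Pg)^2=(Qg)^2\le QW\cdot P(g^2/W)$. Hence
\[
\nm{Pg}^2\le\lr{P^\dagger QW}{\tfrac{g^2}{W}}\le(1-\gamma)\nm{g}^2.
\]
The quantity $\nm{f}^2-\nm{Pf}^2$ does not change when $f$ is replaced
by $g$. It is therefore at least $\gamma\nm{g}^2\ge\gamma\nm{f}^2$, and
the result follows by density.
\end{IEEEproof}

\medskip
\begin{remark}
Because $\alpha\nu(K)\le1$, one has
$c\le(2-\lambda)b/(\alpha^2\nu(K))$. So $\gamma$ exceeds the constant
in~\cite[Props.~1 and~2]{TM}. The condition used there, that $K$ be a
large sublevel set of $V$, is not required.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A two-state chain}

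The following chain is from~\cite{TM}. For $0<\epsilon\le\frac14$, let
\[
P=\begin{bmatrix}\epsilon&1-\epsilon\\1-\epsilon&\epsilon\end{bmatrix}.
\]
Assumption~\ref{as:lyap} holds with $K=\{1\}$,
$\nu=(\epsilon,1-\epsilon)$, $V=(1,3)$, $\alpha=1$, $\lambda=\frac12$ and
$b=3$. In the proof of Theorem~\ref{thm:main}, $W=(7,9)$ and
\[
PW=(9-2\epsilon,\,7+2\epsilon),\qquad QW=(0,\,7+2\epsilon).
\]
Thus $P$ increases $W$ on $K$, while the average of $PW$ and $QW$ is at
most $\frac{13}{14}W$ at both states. Theorem~\ref{thm:main} gives
$\beta=\frac1{14}$ and Proposition~\ref{prop:sharp} gives
$\beta=\frac16$. Proposition~\ref{prop:nonrev} gives
$\gamma=3\epsilon/(6+16\epsilon)$, which has the correct order in
$\epsilon$ because the second eigenvalue is $-1+2\epsilon$.

\subsection{Independent resampling}

Let $Pf=(1-\alpha)f+\alpha\pi(f)$ with $\alpha\in(0,1]$ and
$L^2_0(\pi)\ne\{0\}$. The best constant in~\eqref{eq:PI} is $\alpha$.
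Assumption~\ref{as:lyap} holds with $K=\calX$, $\nu=\pi$, $V\equiv1$ and
$\lambda=b=1$. Theorem~\ref{thm:main} gives $\alpha/(\alpha+2)$, and
Proposition~\ref{prop:sharp} gives exactly $\alpha$. The bound in
Proposition~\ref{prop:sharp} therefore cannot be improved by a constant
factor.

\section{Conclusion}\label{sec:concl}

The Poincar\'e inequality of~\cite{TM} follows, with its original
constant, from one elementary inequality integrated against the
residual kernel (Theorem~\ref{thm:main}). No separate analysis of the
small set is needed. Symmetrizing the residual kernel removes the factor
two from the constant (Proposition~\ref{prop:sharp}), and the same
cancellation bounds the operator norm without positivity or
reversibility (Proposition~\ref{prop:nonrev}). The argument relies on
the minorization condition, so it does not replace the criteria
of~\cite{ALPW,KR} when only a local Poincar\'e inequality is available.

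\end{document}
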